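# A Short Proof of Universal Approximation with Bounded Activation Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Hornik (1991) proved that networks with one hidden layer and any bounded, nonconstant activation function are dense in $L^p(\mu)$ for every finite measure $\mu$, and in $C(X)$ for every compact $X$ if the activation function is also continuous. His proof rests on spectral synthesis in $L^1(R)$. We replace that theory by a calculus identity: an average of dilates of the second derivative of the smoothed activation function is nonzero and decays like $t^{-2}$. After the usual duality step, only Fubini's theorem and the uniqueness of Fourier transforms are needed. The same argument gives Hornik's theorems on the approximation of derivatives.*

**Keywords**—Feedforward networks, Universal approximation, Discriminatory functions, Dilation averages, Weighted Sobolev spaces.

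## 1. INTRODUCTION

Which activation functions $\psi$ make networks with one hidden layer universal approximators? Early answers covered integrable functions (Irie & Miyake, 1988) and sigmoidal ones (Cybenko, 1989; Funahashi, 1989; Hornik, Stinchcombe, & White, 1989). Hornik (1991) removed these conditions on the behavior at infinity. It is enough that $\psi$ be bounded and nonconstant, and the inputs may follow any finite measure $\mu$, however heavy its tails.

The proofs known to us in this generality belong to Tauberian theory. Hornik constructs a closed ideal in the convolution algebra $L^1(R)$ and identifies it by a spectral synthesis theorem (Rudin, 1967, Theorem 7.2.4). For related results on noncompact domains, Neufeld and Schmocker (2024) follow Korevaar's (1965) distributional proof of Wiener's Tauberian theorem. The elementary method of Leshno, Lin, Pinkus, and Schocken (1993) works on compact sets, but does not reach arbitrary finite measures.

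We give an elementary proof of the full result. If $G$ is a smoothed version of $\psi$, then

$$\int_{-1}^{1}(1-|s|)\,G''(st)\,ds=\frac{G(t)-2G(0)+G(-t)}{t^2}.$$

The left side is a superposition of hidden units. The right side is integrable, because $G$ is bounded. The general case thus reduces to that of an integrable activation function, which takes a few lines.

## 2. RESULTS

For a function $\phi$ on $R$, $a\in R^k$ and $\theta\in R$, put

$$\phi_{a,\theta}(x)=\phi(a\cdot x-\theta),\qquad x\in R^k.$$

The networks with activation function $\psi:R\to R$ form the real linear span $\mathfrak N_k(\psi)$ of the functions $\psi_{a,\theta}$. Throughout, functions and measures are Borel, $1\le p<\infty$, and *nonconstant* means not equal to a constant Lebesgue almost everywhere. The theorems are due to Hornik (1991), and we keep his numbering.

**Theorem 1:** *Let $\psi$ be bounded and nonconstant, and let $\mu$ be a finite measure on $R^k$. Then the closure of $\mathfrak N_k(\psi)$ in $L^p(\mu)$ is the whole space.*

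**Theorem 2:** *Let $\psi$ be bounded, nonconstant and continuous, and let $X\subset R^k$ be compact. Then every continuous function on $X$ is a uniform limit on $X$ of functions in $\mathfrak N_k(\psi)$.*

To measure errors in the derivatives as well, define for $f\in C^m(R^k)$

$$\|f\|_{m,X}=\max_{|\alpha|\le m}\sup_{X}|D^\alpha f|,\qquad \|f\|_{m,p,\mu}=\Big(\sum_{|\alpha|\le m}\int|D^\alpha f|^p\,d\mu\Big)^{1/p}.$$

Let $C^{m,p}(\mu)$ consist of those $f\in C^m(R^k)$ for which the second quantity is finite.

**Theorem 3:** *Let $\psi\in C^m(R)$ be bounded and nonconstant. Then $\mathfrak N_k(\psi)$ is dense in $C^m(R^k)$ with respect to $\|\cdot\|_{m,X}$ for every compact $X$, and with respect to $\|\cdot\|_{m,p,\mu}$ for every compactly supported finite measure $\mu$.*

**Theorem 4:** *Let $\psi\in C^m(R)$ be nonconstant, with $\psi,\psi',\dots,\psi^{(m)}$ bounded, and let $\mu$ be any finite measure on $R^k$. Then $\mathfrak N_k(\psi)$ is dense in $C^{m,p}(\mu)$.*

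## 3. DISCUSSION

The printed statement of Theorem 1 in Hornik (1991) has "unbounded" for "bounded"; his abstract and proof show this to be a misprint. Our reading of "nonconstant" is the ordinary one for continuous functions, and it is forced in general. Indeed, if $\psi$ is constant almost everywhere, then so is every network, and Theorem 1 fails for Lebesgue measure on a cube.

Leshno et al. (1993) smooth $\psi$, differentiate with respect to the weights to obtain all polynomials, and apply the Weierstrass theorem; see also Pinkus (1999) and Siegel and Xu (2020, Theorem 1). On compact sets, this is as elementary as our argument and allows unbounded activation functions too. It does not give Theorems 1 and 4. Polynomials need not belong to $L^p(\mu)$, and when they do, they need not be dense, as the lognormal distribution shows for $p=2$. Nor can one simply discard a set of small measure, since the method gives no bound on the networks outside the compact set that is independent of the accuracy. Our proof passes through bounded functions only, so the tails of $\mu$ play no role.

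Several ingredients are borrowed. The duality argument is Cybenko's (1989), and its version for derivatives is Hornik's (1991). Smoothing the activation function is standard, as in Leshno et al. (1993). The recovery of exponentials from translates of an integrable activation function goes back to Irie and Miyake (1988); the form we use is equation (20) of Siegel and Xu (2020). The plan of first producing an integrable activation function is also old. Funahashi (1989) takes differences of a sigmoid, and Hornik, Stinchcombe, and White (1990) assume that some derivative is integrable. More recently, van Nuland (2024, Section 3) obtained decay in the plane by averaging ridge functions with a compactly supported profile over directions, in an argument that relies on Hornik's theorem.

What is new, to our knowledge, is the use of a dilation average to carry out this plan for *every* bounded nonconstant $\psi$. Differences and derivatives cannot do so. For $\psi=\cos$, they yield only finite trigonometric sums, which are integrable only if they vanish. By contrast, our identity turns $G=-\cos$ into $2(1-\cos t)/t^2$, a multiple of the Fejér kernel.

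### Concluding Remark

The proof also shows how the approximation comes about. An integral over thresholds makes the activation function smooth, an integral over scales makes it integrable, and a second integral over thresholds makes it a sinusoid. We make no claim about the number of hidden units needed to imitate these integrals.

## 4. PROOFS

Besides routine integration theory, we use two textbook facts (see, e.g., Folland, 1999).

- *Duality.* If a point of a normed space lies outside the closure of a linear subspace, some continuous linear functional vanishes on the subspace but not at the point. On $C(X)$ with $X\subset R^k$ compact, and on $L^p(\mu)$ with $\mu$ finite, every continuous linear functional is integration against a finite signed measure $\sigma$. In the first case $\sigma$ is carried by $X$. In the second, $d\sigma=g\,d\mu$ with $g\in L^q(\mu)\subset L^1(\mu)$ and $1/p+1/q=1$.
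- *Uniqueness.* A finite signed measure $\sigma$ on $R^k$ with $\int e^{iu\cdot x}\,d\sigma(x)=0$ for all $u\in R^k$ is zero.

We write $\hat f(u)=\int f(x)e^{-iu\cdot x}\,dx$. The subscript in $C_c^m$ and $C_c^\infty$ indicates compact support.

**Proof of Theorems 1 and 2:** If either theorem fails, duality gives a nonzero finite signed measure $\sigma$ on $R^k$ against which every $\psi_{a,\theta}$ integrates to zero. The next theorem excludes this. In Cybenko's terminology, it says that $\psi$ is *discriminatory*. ∎

**Theorem 5:** *Let $\psi$ be bounded and nonconstant, let $\sigma$ be a finite signed measure on $R^k$, and put $\Lambda(f)=\int f\,d\sigma$. If $\Lambda(\psi_{a,\theta})=0$ for all $a\in R^k$ and $\theta\in R$, then $\sigma=0$.*

**Proof:** *Step 1: a smooth function.* The mollifications of $\psi$ converge to $\psi$ locally in $L^1$, so they are not all constant. Choose a real $w\in C_c^\infty(R)$ for which $G=\psi*w$ is nonconstant. The function $G$ and its derivatives $G^{(j)}=\psi*w^{(j)}$ are bounded. In particular $G$ is not affine, so after translating $w$ we may assume that $G''(0)\ne0$. As $\psi$ is bounded and $w''$ is integrable, Fubini's theorem gives, for all $a$ and $\theta$,

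$$\Lambda\big((G'')_{a,\theta}\big)=\int_R\Lambda(\psi_{a,\theta+s})\,w''(s)\,ds=0.\tag{1}$$

*Step 2: an integrable function.* Put

$$K(t)=\int_{-1}^1(1-|s|)\,G''(st)\,ds.$$

Then $K$ is continuous and $K(0)=G''(0)\neq0$. Adding Taylor's formula $G(t)=G(0)+tG'(0)+t^2\int_0^1(1-s)G''(st)\,ds$ to the same formula at $-t$, we get

$$t^2K(t)=G(t)-2G(0)+G(-t).\tag{2}$$

The right side is bounded, so $K$ is integrable. As $G''$ is bounded, Fubini's theorem and (1) give, for all $a$ and $\theta$,

$$\Lambda(K_{a,\theta})=\int_{-1}^1(1-|s|)\,\Lambda\big((G'')_{sa,s\theta}\big)\,ds=0.\tag{3}$$

*Step 3: an exponential.* By uniqueness, applied to $K(t)\,dt$, the function $\hat K$ is not identically zero. Since it is continuous, $\hat K(\omega)\ne0$ for some $\omega\ne0$. A change of variable shows that

$$\hat K(\omega)\,e^{i\omega t}=\int_RK(t-s)\,e^{i\omega s}\,ds.$$

As $\iint|K(a\cdot x-s)|\,ds\,d|\sigma|(x)=\|K\|_{L^1}\,|\sigma|(R^k)<\infty$, Fubini's theorem and (3) give

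$$\hat K(\omega)\,\Lambda(e^{i\omega a\cdot x})=\int_R\Lambda(K_{a,s})\,e^{i\omega s}\,ds=0.\tag{4}$$

Since $\omega a$ ranges over all of $R^k$, uniqueness yields $\sigma=0$. ∎

This completes the proof of the main results. For Theorems 3 and 4, we check that the same three steps apply when $\Lambda$ involves derivatives.

**Lemma.** *Let $\psi\in C^m(R)$ be bounded and nonconstant, and let*

$$\Lambda(f)=\sum_{|\alpha|\le m}\int D^\alpha f\,d\sigma_\alpha$$

*with finite signed measures $\sigma_\alpha$ on $R^k$. Assume that either (a) all $\sigma_\alpha$ have compact support, or (b) $\psi^{(j)}$ is bounded for all $j\le m$. If $\Lambda$ vanishes on $\mathfrak N_k(\psi)$, then it vanishes on $C_c^m(R^k)$.*

**Proof:** Take $w$, $G$, $K$ and $\omega$ as above; their choice involved only $\psi$. For $0\le j\le m$ we have

$$
\begin{aligned}
G^{(j+2)}(t)&=\int_R\psi^{(j)}(t-s)\,w''(s)\,ds,\\
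K^{(j)}(t)&=\int_{-1}^1(1-|s|)\,s^j\,G^{(j+2)}(st)\,ds,\\
\hat K(\omega)\,(i\omega)^je^{i\omega t}&=\int_RK^{(j)}(t-s)\,e^{i\omega s}\,ds.
\end{aligned}
$$

The first two formulas come from differentiating under integrals over compact intervals. All derivatives of $G$ are bounded, so dividing (2) by $t^2$ and applying Leibniz's rule gives $K^{(j)}(t)=O(t^{-2})$ as $|t|\to\infty$. Hence $K^{(j)}$ is integrable, and the third formula follows by integration by parts.

In the second and third formulas, the integral of the absolute value of the integrand is bounded in $t$. The same holds for the first formula in case (b). In case (a) it holds on compact sets of $t$, which is all we need.

Now $D^\alpha\phi_{a,\theta}=a^\alpha(\phi^{(|\alpha|)})_{a,\theta}$ for every $\phi\in C^m(R)$. In each formula, set $j=|\alpha|$ and $t=a\cdot x-\theta$ (with $\theta=0$ in the third), multiply by $a^\alpha$, integrate against $\sigma_\alpha$, and sum over $\alpha$. Fubini's theorem gives (1), (3) and (4), in turn, for the present $\Lambda$. Thus $\Lambda(e^{iu\cdot x})=0$ for all $u\in R^k$.

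If $f\in C_c^\infty(R^k)$, then $\hat f$ decreases rapidly and $f(x)=(2\pi)^{-k}\int\hat f(u)e^{iu\cdot x}\,du$ by Fourier inversion. Differentiating under the integral and applying Fubini's theorem, we obtain

$$\Lambda(f)=(2\pi)^{-k}\int\hat f(u)\,\Lambda(e^{iu\cdot x})\,du=0.$$

If $f\in C_c^m(R^k)$, its mollifications lie in $C_c^\infty(R^k)$ and converge to $f$ uniformly, together with their derivatives up to order $m$. So again $\Lambda(f)=0$. ∎

**Proof of Theorem 3:** Suppose that $f\in C^m(R^k)$ cannot be approximated by networks in $\|\cdot\|_{m,X}$. Map each $h\in C^m(R^k)$ to $(D^\alpha h|_X)_{|\alpha|\le m}$ in a finite product of copies of $C(X)$. Duality in this product gives a functional $\Lambda$ as in the lemma, with all $\sigma_\alpha$ carried by $X$, which vanishes on $\mathfrak N_k(\psi)$ but not at $f$. Choose $\eta\in C_c^\infty(R^k)$ equal to $1$ on a neighborhood of $X$. Case (a) of the lemma gives $\Lambda(f)=\Lambda(\eta f)=0$, a contradiction.

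The second assertion follows because $\|\cdot\|_{m,p,\mu}$ is at most a constant times $\|\cdot\|_{m,X}$ when $X$ is the support of $\mu$. ∎

**Proof of Theorem 4:** The hypothesis gives $\mathfrak N_k(\psi)\subset C^{m,p}(\mu)$. Suppose that $f\in C^{m,p}(\mu)$ lies outside its closure. Duality in a finite product of copies of $L^p(\mu)$ gives a functional $\Lambda$ as in the lemma, continuous for $\|\cdot\|_{m,p,\mu}$, which vanishes on $\mathfrak N_k(\psi)$ but not at $f$.

Choose $\eta\in C_c^\infty(R^k)$ equal to $1$ near the origin, and put $f_n(x)=\eta(x/n)f(x)$. For $|\alpha|\le m$, the functions $D^\alpha f_n$ converge pointwise to $D^\alpha f$. By Leibniz's rule, they are dominated by a fixed multiple of $\sum_{|\beta|\le m}|D^\beta f|\in L^p(\mu)$. Hence $\|f_n-f\|_{m,p,\mu}\to0$. Case (b) of the lemma gives $\Lambda(f)=\lim_n\Lambda(f_n)=0$, a contradiction. ∎
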